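# A SHORT COMPLEXITY PROOF FOR THE SAFEGUARDED AFFINE SCALING ALGORITHM, WITH A CORRECTION TO ITS LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Sun and Zhu stated the iteration bound $\frac{30n}{\beta}\ln\frac{\mu_0}{\epsilon}$ for their safeguarded affine scaling algorithm, with neighborhood parameter $\beta\le0.1$ and threshold $\theta_{\min}\ge\beta/(15n)$. Their count treats the centering step as leaving the duality gap unchanged. We give a short proof of the bound, up to rounding, under the weaker condition that a centering step gives back at most half of the preceding decrease of the gap. This condition is automatic if $\theta_{\min}\le\beta/n$, and for every $\theta_{\min}$ it can be enforced by one linear constraint in the line search. Without any such condition the theorem is false: for every $\theta_{\min}>0$ and all sufficiently small $\beta$, the unmodified algorithm cycles on some linear program.

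**Key Words.** Linear programming, affine scaling, wide neighborhood, iteration bound, cycling

**Abbreviated Title.** A short proof for safeguarded affine scaling

**AMS(MOS) subject classifications.** 90C05, 90C51, 90C60

## 1. Introduction

Let $A$ be an $m\times n$ matrix. Our subject is the pair of linear programs

$$\min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}.$$

Write $\mathcal F$ for the set of feasible pairs $(x,s)$ and $\mathcal F^0$ for the positive ones. The symbol $\circ$ is the componentwise product, powers of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. With $\mu:=x^Ts/n$, the wide neighborhood of the central path is

$$\mathcal N_\infty^-(\beta):=\{(x,s)\in\mathcal F\mid x\circ s\ge\beta\mu e\}.$$

The algorithm of Zhao, Sun and Zhu [6] follows the affine scaling direction to the boundary of this neighborhood. When the step length is at most $\theta_{\min}$, it adds a centering step computed from the same projection matrices. Theorem 3.4 of [6] states that, for $\beta\le0.1$ and $\theta_{\min}\ge\beta/(15n)$, at most $\frac{30n}{\beta}\ln\frac{\mu_0}{\epsilon}$ iterations bring $\mu$ from $\mu_0$ down to $\epsilon$.

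The use of one matrix for both predictor and corrector also appears in Mehrotra [3] and in Gonzaga and Tapia [2]. Cartis [1] showed that a Mehrotra-type corrector can destroy convergence, and Salahi, Peng and Terlaky [5] obtained polynomial bounds for Mehrotra-type methods with a safeguard. These works concern other algorithms. We know of no other proof of the theorem of [6] and of no earlier correction to it.

A correction is needed. An exact centering step preserves the duality gap, but a step computed with the old projections need not. The proof in [6] assumes that it does in two places: in the conclusion drawn from (3.6) there, and in the product formula for $\mu_i$ in the proof of the main theorem. **The theorem as printed is false**, as Section 4 shows, so it cannot be proved word for word.

We prove the bound, up to rounding, for the whole stated range of $\beta$ and $\theta_{\min}$, provided that each corrector gives back at most half of what its predictor gained. This is weaker than the assumption implicit in [6]. It is automatic when $\theta_{\min}\le\beta/n$, and in general it costs one linear constraint on the corrector's step length. The search directions stay as they are.

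Two observations shorten the proof.

1. As in Mehrotra-type methods, the predictor and corrector together form a single Newton step from the old point. One standard inequality of Mizuno, Todd and Ye [4] then handles both, and no cross terms have to be estimated.
2. The predictor does not increase any product $x_is_i$. Hence the use of the old scaling can only help in the lower bound that we need, and no perturbation estimate for the products is required.

These remove the two error terms $w_1,w_2$ of [6, Lemma 3.2]. From [6] we keep the estimate of $\|\eta\|$ below and the plan of showing that two very short steps cannot be consecutive. Everything used is proved here.

## 2. The Algorithm

We work under the two assumptions of [6]:

**A1:** $A$ has rank $m$.

**A2:** $\mathcal F^0\neq\emptyset$.

At a point $(x,s)\in\mathcal F^0$ put

$$v=(x\circ s)^{1/2},\quad D=\operatorname{diag}(x^{1/2}\circ s^{-1/2}),\quad P=DA^T(AD^2A^T)^{-1}AD,\quad Q=I-P.$$

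Since $P$ and $Q$ are complementary orthogonal projections, for each $r\in\mathbb R^n$ the pair $(DQr,D^{-1}Pr)$ is the unique solution of

$$s\circ d_x+x\circ d_s=v\circ r,\qquad d_x\in\ker A,\qquad d_s\in(\ker A)^\perp. \tag{2.1}$$

The *centrality* of a feasible point with $\mu>0$ is $\min_i x_is_i/\mu$.

**Algorithm** [6]**:** Choose $\epsilon>0$, $\beta\in(0,1)$, $\theta_{\min}>0$ and a starting point in $\mathcal N_\infty^-(\beta)$. While $\mu>\epsilon$, repeat the following.

1) **Predictor Step:** Solve (2.1) with $r=-v$ to get $(d_x^a,d_s^a)$. Let $\theta$ be the largest number for which $(\bar x,\bar s):=(x,s)+\theta(d_x^a,d_s^a)$ lies in $\mathcal N_\infty^-(\beta)$. If $\theta>\theta_{\min}$, this point is the next iterate.

2) **Corrector Step:** If $\theta\le\theta_{\min}$, put
$$\bar\mu=\bar x^T\bar s/n,\qquad \bar v=(\bar x\circ\bar s)^{1/2},\qquad \eta=\bar\mu\,\bar v^{-1}-\bar v.$$
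Solve (2.1), still at $(x,s)$, with $r=\eta$ to get $(d_x^c,d_s^c)$. The next iterate is a point of greatest centrality among the feasible points
$$(x^+,s^+)=(\bar x,\bar s)+\alpha(d_x^c,d_s^c),\qquad\alpha\ge0. \qquad\#$$

Step 2 is the line search (2.9) of [6], with feasibility made explicit. If either search meets a feasible point with zero gap, that point is optimal and we stop. We may therefore assume $\theta<1$.

With $\mu^+:=(x^+)^Ts^+/n$, the condition that we need on a corrector is

$$\mu^+\le(1-\theta/2)\mu. \tag{G}$$

We shall see that $\bar\mu=(1-\theta)\mu$ and that $\mu^+$ is affine in $\alpha$. So (G) is a linear constraint on $\alpha$, and it holds for every corrector that preserves the gap.

We call the algorithm above the *original version*. In the *guarded version*, the search in Step 2 is restricted to those $\alpha$ that satisfy (G). Both versions allow $\alpha=0$, so their iterates remain in $\mathcal N_\infty^-(\beta)$.

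## 3. Complexity

Throughout this section $\beta\le0.1$ and

$$\hat\theta:=\frac{\sqrt\beta}{3n}\le\frac1{9n}.$$

We show that a predictor step of length at most $\hat\theta$, once corrected, is followed by one of length greater than $\hat\theta$. Lemmas 3.1–3.4 apply to both versions and do not assume (G).

When studying one iteration we multiply $x,s,b,c$ by a common constant so that $\mu=1$. This does not affect step lengths or centralities, and it gives $\|v\|^2=n$ and $v^2\ge\beta e$. Define

$$x(r):=D(v+Qr),\qquad s(r):=D^{-1}(v+Pr).$$

*The predictor point is given by $r=-\theta v$, and the corrected point by $r=\alpha\eta-\theta v$.*

**Lemma 3.1** (cf. [4])**:** *For every $r\in\mathbb R^n$,*

$$x(r)^Ts(r)=n+v^Tr,\qquad x(r)\circ s(r)\ge v^2+v\circ r-\tfrac14\|r\|^2e. \tag{3.1}$$

**Proof:** We have $x(r)\circ s(r)=v^2+v\circ r+(Pr)\circ(Qr)$. The components of the last term sum to zero. Each is at least $-\frac14(Pr-Qr)_i^2\ge-\frac14\|Pr-Qr\|^2=-\frac14\|r\|^2$. #

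In particular,

$$\bar\mu=1-\theta,\qquad \mu^+=1-\theta+\frac{\alpha}{n}v^T\eta. \tag{3.2}$$

The definition of $\eta$ gives $\bar v^T\eta=0$, but $v^T\eta$ need not vanish. This is the term overlooked in [6].

### 3.1. Analysis of the corrector step

**Lemma 3.2:** *The vector $\eta$ satisfies*

$$v\circ\eta\ge\bar\mu e-v^2,\qquad v^T\eta\le\frac{\theta n}{2\beta},\qquad \|\eta\|^2\le\frac n\beta.$$

**Proof:** The arithmetic–geometric mean inequality gives

$$\bar v\le\tfrac12(D^{-1}\bar x+D\bar s)=(1-\theta/2)v\le v.$$

Hence $v_i\eta_i=\bar\mu v_i/\bar v_i-v_i\bar v_i\ge\bar\mu-v_i^2$. Next, using $\bar v^T\eta=0$, $\bar v\le v$ and $\bar v_i^2\ge\beta\bar\mu$,

$$v^T\eta=\sum_i(v_i-\bar v_i)\eta_i\le\sum_i\frac{v_i^2-\bar v_i^2}{2\bar v_i}\cdot\frac{\bar\mu}{\bar v_i}\le\frac{n-n\bar\mu}{2\beta}=\frac{\theta n}{2\beta}.$$

Finally, $\|\eta\|^2=\sum_i\bar\mu^2/\bar v_i^2-n\bar\mu\le n/\beta$. #

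**Lemma 3.3:** *If a corrector follows a predictor with $\theta\le\hat\theta$, it produces a point of centrality at least $\beta+\frac{2\beta}{9n}$.*

**Proof:** Let $0\le\alpha\le\beta/n$ and $r=\alpha\eta-\theta v$. Then

$$\|r\|\le\alpha\sqrt{n/\beta}+\theta\sqrt n\le\tfrac43\sqrt{\beta/n}.$$

By (3.1) and Lemma 3.2,

$$x_i^+s_i^+\ \ge\ (1-\theta-\alpha)v_i^2+\alpha(1-\theta)-\frac{4\beta}{9n}\ \ge\ \beta+\frac79\alpha-\frac{5\beta}{9n}.$$

The last step uses $v_i^2\ge\beta$, $\theta\le1/(9n)$ and $\beta\le1/9$. The products stay positive on the whole interval, so these points are feasible by continuity. By (3.2) and Lemma 3.2,

$$\mu^+\le1-\theta+\frac{\alpha\theta}{2\beta}\le1-\frac\theta2\le1.$$

Thus $\alpha=\beta/n$ is allowed in both versions and gives centrality at least $\beta+\frac{2\beta}{9n}$. The line search does at least as well. #

### 3.2. Analysis of the predictor step

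**Lemma 3.4:** *From a point of centrality at least $\beta+\frac{2\beta}{9n}$, the predictor step is longer than $\hat\theta$.*

**Proof:** For $0\le\theta\le\hat\theta$, inequality (3.1) with $r=-\theta v$ gives

$$\bar x_i\bar s_i\ \ge\ (1-\theta)\Big(\beta+\frac{2\beta}{9n}\Big)-\frac{\theta^2n}4\ \ge\ \beta\bar\mu+\frac{16\beta}{81n}-\frac{\beta}{36n}\ >\ \beta\bar\mu.$$

By continuity these points are feasible and the step can be extended beyond $\hat\theta$. #

### 3.3. The main theorem

**Theorem 3.5:** *Let $\beta\le0.1$, $\theta_{\min}\ge\beta/(15n)$ and $\mu_0>\epsilon$. Consider a run of the guarded version, or a run of the original version in which every corrector satisfies* (G). *Put $\delta:=\min\{\theta_{\min},\sqrt\beta/(12n)\}$. Then the number of iterations is at most*

$$1+\Big\lceil\frac1\delta\ln\frac{\mu_0}\epsilon\Big\rceil\ \le\ 1+\Big\lceil\frac{15n}\beta\ln\frac{\mu_0}\epsilon\Big\rceil\ \le\ \max\Big\{3,\ \frac{30n}\beta\ln\frac{\mu_0}\epsilon\Big\}.$$

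**Proof:** An iteration multiplies $\mu$ by $1-\theta$ if it has no corrector, and by at most $1-\theta/2$ otherwise. The factor is therefore at most $\exp(-\delta)$ if $\theta>\theta_{\min}$, and at most $\exp(-\hat\theta/2)\le\exp(-2\delta)$ if $\theta>\hat\theta$.

In the remaining case $\theta\le\min\{\theta_{\min},\hat\theta\}$, the factor is at most $1$, and by Lemmas 3.3 and 3.4 the next iteration has $\theta>\hat\theta$. Pair each such iteration with its successor. Among the first $k$ iterations, only the last can lack its partner, so

$$\mu_k\le\exp(-(k-1)\delta)\,\mu_0.$$

This gives the first bound. The others follow from $\delta\ge\beta/(15n)$ and from $1+\lceil B/2\rceil\le\max\{3,B\}$ for $B>0$. #

Some rounding is unavoidable, because the bound of [6] is less than $1$ when $\epsilon$ is close to $\mu_0$. For $\theta_{\min}\ge\sqrt\beta/(12n)$, the theorem also improves the factor $n/\beta$ to $n/\sqrt\beta$.

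For small thresholds the original version needs no extra hypothesis.

**Corollary 3.6:** *If $\beta\le0.1$ and $\beta/(15n)\le\theta_{\min}\le\beta/n$, the bounds of Theorem 3.5 hold for every run of the original version.*

**Proof:** We check (G) for $\theta\le\beta/n$ and any feasible $\alpha$. Put

$$\rho=\frac{\theta^2n}{4\beta(1-\theta)}\le\frac\theta2,\qquad \kappa=\sqrt{\frac{1+\rho}{1-\theta}}.$$

By (3.1), $(1-\theta)v_i^2\le\bar v_i^2+\theta^2n/4\le(1+\rho)\bar v_i^2$, so $\kappa\bar v-v\ge0$. Feasibility gives $0\le D^{-1}x^++Ds^+=(2-\theta)v+\alpha\eta$, so $-\alpha\eta\le2v$. Using $\bar v^T\eta=0$ and $\bar v^Tv\le n\sqrt{1-\theta}$, we get

$$\alpha v^T\eta=(\kappa\bar v-v)^T(-\alpha\eta)\le2(\kappa\bar v-v)^Tv\le2n\big(\sqrt{1+\rho}-1\big)\le n\rho\le\frac{n\theta}2.$$

By (3.2), this is (G). #

## 4. Cycling of the Original Version

This section is not used in the complexity proof. It shows that (G) cannot simply be deleted from Theorem 3.5. We construct a problem with a cyclic symmetry on which one iteration only permutes the coordinates of the iterate. Here $\mu$ is not normalized.

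Fix $\theta\in(0,1)$, and put $t=1-\theta$ and $\gamma=1-\theta/2$, so that $\gamma^2=t+\theta^2/4$. Choose an integer $K\ge2$ with $\gamma^2t^{K-1}<\theta^2/4$, and then an integer $M\ge1$ so large that

$$w:=\frac1{Mt}\Big(\frac{\theta^2}4-\gamma^2t^{K-1}\Big)\sum_{j=1}^Kt^{j-1}<t^{K-1}.$$

For example, $\theta=3/4$ allows $K=2$, $M=1$, $w=55/256$. Let $\sigma$ be the permutation of $\{1,\dots,K+M\}$ that maps $1\mapsto2\mapsto\dots\mapsto K\mapsto1$ and fixes the other indices.

**Lemma 4.1:** *For all small $\alpha>0$ there are numbers $u_j>0$ and $h_j\in(0,\gamma)$, $1\le j\le K+M$, with the following properties. Here $g_j:=\sqrt{\gamma^2-h_j^2}$, and $\mu$ is the mean of the $u_j$.*

$$u_1g_1=\dots=u_Kg_K, \tag{4.1}$$

$$\sum_ju_j(h_j^2-t)=0, \tag{4.2}$$

$$h_j(u_{\sigma(j)}-tu_j)=\alpha(t\mu-u_jh_j^2)\quad\text{for all }j, \tag{4.3}$$

$$u_j=\min_iu_i\ \text{ and }\ h_j^2<t\quad\text{for }j>K. \tag{4.4}$$

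*These numbers depend continuously on $\alpha$. As $\alpha\to0$, each $u_j$ has a positive limit and $h_K\to0$.*

**Proof:** Set $u_1=1$, and let all indices $j>K$ share the values $u_*,h_*$. For $j<K$ define $h_j>0$ through (4.1), that is,

$$h_j^2=\gamma^2-(\gamma^2-h_K^2)u_K^2/u_j^2.$$

Then (4.3) and (4.2), in this order, are $K+2$ equations in the unknowns $u_2,\dots,u_K,h_K,h_*,u_*$. At $\alpha=0$ they have the solution

$$u_j=t^{j-1}\ \ (j\le K),\qquad h_K=h_*=0,\qquad u_*=w.$$

Indeed, (4.3) is immediate, and (4.2) holds by the choice of $w$, because $h_j^2-t=\theta^2/4-\gamma^2t^{2(K-j)}$ for $j\le K$.

The equations are smooth near this solution. At the solution, the differentials of the left sides of (4.3) are

$$h_j(du_{j+1}-t\,du_j)\ \ (j<K),\qquad (1-t^K)\,dh_K,\qquad \theta w\,dh_*,$$

and the derivative of (4.2) with respect to $u_*$ is $-Mt$. The Jacobian is thus triangular with nonzero diagonal, and the implicit function theorem gives a continuous family of solutions for small $\alpha$.

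For small $\alpha>0$ and $j\ge K$, both brackets in (4.3) are positive, so $h_j>0$. The remaining strict inequalities, including $u_*<u_j$ for $j\le K$, hold at $\alpha=0$ and persist by continuity. #

**Theorem 4.2:** *For every $\theta_{\min}>0$ there is an $n$ with the following property. For all sufficiently small $\beta>0$, there are a problem with $n$ variables satisfying A1 and A2, and a starting point in $\mathcal N_\infty^-(\beta)$, from which the iterates of the original version are periodic and have constant $\mu>0$.*

**Proof:** Take $\theta=\min\{\theta_{\min},3/4\}$ and the numbers of Lemma 4.1, and set

$$\beta:=\min_j\frac{u_jh_j^2}{t\mu}.$$

This is a positive continuous function of $\alpha$ that tends to $0$ with $\alpha$, so it takes all small positive values. For small $\alpha$ we also have $u_j/\mu>\beta$ for all $j$.

*The problem.* Use $n=2(K+M)$ coordinates, labeled $(j,\pm)$, and let $\sigma$ act on vectors by $(\sigma z)_{j\pm}=z_{\sigma(j)\pm}$. Define

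$$x=e,\qquad s_{j\pm}=u_j,\qquad p_{j\pm}=-\tfrac\theta2\pm g_j,\qquad q_{j\pm}=u_j\big(-\tfrac\theta2\mp g_j\big).$$

Let $L$ be the span of the vectors $\sigma^lp$, $0\le l<K$. Using (4.1) and then (4.2),

$$(\sigma^lp)^Tq=2\sum_ju_j\Big(\frac{\theta^2}4-g_jg_{\sigma^l(j)}\Big)=2\sum_ju_j\Big(\frac{\theta^2}4-g_j^2\Big)=2\sum_ju_j(h_j^2-t)=0.$$

Also $(\sigma^lp)^T(\sigma s-s)=-\theta\sum_j(u_{\sigma(j)}-u_j)=0$. Thus $q$ and $\sigma s-s$ lie in $L^\perp$.

Choose $A$ of full row rank with kernel $L$, and put $b=Ae$ and $c=s$. Then A1 and A2 hold, $(x,s)\in\mathcal N_\infty^-(\beta)$, and $\mathcal F$ is invariant under $\sigma$.

*The predictor.* Since $s\circ p+x\circ q=-\theta\,x\circ s$, system (2.1) gives $(d_x^a,d_s^a)=(p,q)/\theta$. A step of length $\theta$ reaches

$$\bar x_{j\pm}=\gamma\pm g_j>0,\qquad \bar s_{j\pm}=u_j(\gamma\mp g_j)>0.$$

This point has products $u_jh_j^2$, mean product $t\mu$, and centrality $\beta$.

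At step length $\omega<1$, the ratio of the $i$-th product to the mean product is

$$R_i(\omega)=\frac1\mu\Big(x_is_i+\frac{\omega^2}{1-\omega}\cdot\frac{p_iq_i}{\theta^2}\Big). \tag{4.5}$$

For some $i$ we have $R_i(\theta)=\beta<R_i(0)$. Then $p_iq_i<0$, so $R_i$ is strictly decreasing on $[0,1)$, and the point at $\omega=1$ is infeasible. For $\omega>1$ the gap is negative. The predictor step is therefore exactly $\theta$, and a corrector follows.

*The corrector.* Consider

$$d_x=\frac{x-\bar x}\alpha=-\frac p\alpha\in L,\qquad d_s=\frac{\sigma s-\bar s}\alpha=\frac{\sigma s-s-q}\alpha\in L^\perp.$$

By (4.3),

$$(s\circ d_x+x\circ d_s)_{j\pm}=\frac{u_{\sigma(j)}-tu_j}\alpha=\frac{t\mu-u_jh_j^2}{h_j}=(v\circ\eta)_{j\pm}.$$

So $(d_x,d_s)$ is the centering direction. A step of length $\alpha$ along it reaches $(e,\sigma s)$, whose centrality is $\min_ju_j/\mu$.

It remains to see that the line search selects this step. For a step $\alpha'\ge0$ put $\omega=\theta(1-\alpha'/\alpha)<1$. The mean product is affine in $\alpha'$, equal to $t\mu$ at $0$ and to $\mu$ at $\alpha$, so it equals $(1-\omega)\mu$.

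Take a coordinate $i=(j,+)$ with $j>K$. It is fixed by $\sigma$, so at step $\alpha'$ its entries are $(x_i,s_i)+\omega(p_i,q_i)/\theta$, and its ratio is $R_i(\omega)$. By (4.4), $p_iq_i=u_j(h_j^2-t)<0$ and $R_i(0)=\min_lu_l/\mu$. Now (4.5) shows that every $\alpha'\ne\alpha$ gives a strictly smaller centrality.

One iteration therefore maps $(e,s)$ to $(e,\sigma s)$. The directions and step lengths are unique and $\mathcal F$ is invariant under $\sigma$, so the iterates are $(e,\sigma^ks)$, $k=0,1,2,\dots$, as long as $\epsilon<\mu$. #

For small $\beta$ these examples satisfy both hypotheses of [6, Theorem 3.4], yet the algorithm never stops. For $\theta_{\min}\ge3/4$, six variables suffice. We have not determined exactly which parameters make the original version converge. In particular, our results do not decide this for the values $\beta=0.01$, $\theta_{\min}=0.1$ suggested in [6]. The guarded version is covered there by Theorem 3.5.

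## References

[1] Cartis, C.: "Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming", Technical Report 04/27, Oxford University Computing Laboratory (2004).

[2] Gonzaga, C.C. and R.A. Tapia: "On the quadratic convergence of the simplified Mizuno–Todd–Ye algorithm for linear programming", *SIAM Journal on Optimization* 7 (1997) 66–85.

[3] Mehrotra, S.: "On the implementation of a primal-dual interior point method", *SIAM Journal on Optimization* 2 (1992) 575–601.

[4] Mizuno, S.; M.J. Todd and Y. Ye: "On adaptive-step primal-dual interior-point algorithms for linear programming", *Mathematics of Operations Research* 18 (1993) 964–981.

[5] Salahi, M.; J. Peng and T. Terlaky: "On Mehrotra-type predictor-corrector algorithms", *SIAM Journal on Optimization* 18 (2007) 1377–1397.

[6] Zhao, G.; J. Sun and J. Zhu: "A primal-dual affine scaling algorithm with necessary centering as a safeguard", Technical Report No. 647, Department of Mathematics, National University of Singapore (November 1994). All our statements about [6] refer to this version.
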